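# A Linearizing Method with Optimal Size Exponent for Sums of Linear Ratios and Other Smooth Objectives in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct linear relaxations for sums of arbitrarily many linear ratios, with coefficients of either sign, over a polytope of fixed dimension $n$. For normalized objectives whose denominators have bounded relative range, one polyhedron with $\varepsilon^{-\max\{(n-1)/4,(n-3)/2\}-o(1)}$ inequalities gives error $\varepsilon$ for all objectives at once. Piecewise linearization gives the exponent $n/2$. Our exponent is optimal in every dimension among relaxations whose constraints do not depend on the coefficients. The sets of minimizers may be curved or singular, and the construction extends to every uniformly smooth family of objectives on any fixed compact semialgebraic set. It also yields a finite bisection algorithm without backtracking. The bounds concern the size of linear programs, not running time.

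## 1. Introduction

We study the sum of linear ratios problem with coefficients,

$$
(\mathrm{SLRC}):\qquad v^*=\min_{x\in D}H(x),\qquad H(x)=\sum_{j=1}^p\delta_j\frac{t_j(x)}{s_j(x)} .
$$

Here $D$ is a polytope of dimension $n\ge1$, the functions $t_j,s_j$ are affine, and the $\delta_j$ are real. The denominators do not vanish on $D$, so we take them positive. Let $\mathcal H(D,\kappa)$ consist of all such objectives, with any $p$, for which

$$
\max_D s_j\le\kappa\min_D s_j\quad(1\le j\le p),\qquad \sum_j|\delta_j|\max_D|t_j/s_j|\le1 .
$$

After scaling, every instance belongs to one of these classes.

The problem arises in pricing, clustering and portfolio selection (see [1]), and it is NP-hard when $n$ is part of the input [2]. Global methods commonly bound it by linear programs. We measure such programs as in the theory of extended formulations [3].

**Definition.** An *$\varepsilon$-relaxation* of a class $\mathcal H$ of functions on $D$ consists of a polyhedron $\mathcal P$, a map $\lambda:D\to\mathcal P$, and an affine function $H^L$ for each $H\in\mathcal H$, such that

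$$
0\le H(x)-H^L(\lambda(x))\le\varepsilon\quad(x\in D),\qquad \min_{\mathcal P}H^L\ge\min_DH-\varepsilon . \tag{1}
$$

Its *size* is the number of inequalities defining $\mathcal P$.

Jiao and Chen [1] underestimate $H$ by an affine function on each box. Their Theorem 1 says that the error tends to zero with the diameter of the box. Their Theorem 2 says that the resulting branch and bound method either stops or converges. The error is quadratic in the diameter, so joining the boxes by disjunctive programming [4] gives size $O(\varepsilon^{-n/2})$.

Other algorithms search a space whose dimension grows with $p$ [5–7], as do approximation schemes for fixed $p$ [8]. Convex hulls of fractional functions are studied in [9], and linear formulations of polynomial programs in [10]. The closest constructions to ours are the logarithmic approximation of the disc by Ben-Tal and Nemirovski [11] and the small formulations of cyclic polytopes by Bogomolov et al. [12]. Applied along parallel lines, their ideas give the exponent $(n-1)/2$ (Lemma 2). Lower bounds for polyhedral approximation such as Fawzi's [13] concern growing dimension.

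This paper determines the optimal exponent, which is

$$
\beta(n)=\max\Big\{\frac{n-1}4,\ \frac{n-3}2\Big\}.
$$

For fixed $D$, $\kappa$ and $\eta>0$, Theorem 1 gives an $\varepsilon$-relaxation of all of $\mathcal H(D,\kappa)$ of size $O(\varepsilon^{-\beta(n)-\eta})$. Theorem 3 shows that no smaller exponent is possible in general. In two variables, for example, $N$ inequalities give error $N^{-4+o(1)}$ instead of $O(N^{-1})$.

Several ingredients come from earlier work.

- Splitting a square off a nonnegative function is due to Fefferman and Phong [14].
- Reusing nonnegative factors in distant regions and correcting the excess appears in Kwan, Sauermann and Zhao [15], who build on work of Shitov.
- Lemma 3 adapts Behrend's use of digits and spheres [16]. Related point–line configurations occur in the minimal distance problem [17–19].
- The lower bound starts from Yannakakis's factorization argument [20]. It uses smoothing by the Radon transform, as in [21], an induction on scales in the spirit of [22], and removal of outliers as in [23].

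Section 2 constructs the relaxation, and Section 3 gives the algorithm. Section 4 presents examples that force the exponent. Section 5 treats nonlinear constraints and other objectives, and Section 6 concludes.

## 2. New Linearizing Method

We first write $H-v^*+\varepsilon$, up to a negligible error, as a nonnegative combination of a few fixed nonnegative functions. Each of these functions will become one inequality.

Throughout, $\varepsilon$ is small. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ never depend on $\varepsilon$ or on the member of a family. A *smooth family* on a cube is a set of $C^\infty$ functions with common bounds $|\partial^\alpha f|\le C_\alpha$ for all $\alpha$.

Consider a family of functions that depends on $\varepsilon$ and is bounded by a fixed power of $1/\varepsilon$. It has *cost* $N(\varepsilon)$ if, for all $A,\eta>0$, there are $O(N(\varepsilon)\varepsilon^{-\eta})$ bounded nonnegative functions, called *generators*, such that every member is uniformly within $\varepsilon^A$ of a nonnegative combination of them. Generators may be discontinuous, and we always include the constant $1$.

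Costs add under sums and unions of families and under partitions of the domain. They multiply under products. Adding polynomially many members of one family, or multiplying by positive scalars of polynomial size, does not increase the cost, because $A$ is arbitrary.

Let $e_n$ be the least $e\ge0$ such that $\{f+\varepsilon:f\in\mathcal F\}$ has cost $\varepsilon^{-e}$ for every smooth family $\mathcal F$ of nonnegative functions on $[0,1]^n$. If $\mu\asymp\varepsilon^\sigma$ with $0\le\sigma<1$, then by scaling

$$
\{\mu f+\varepsilon:f\in\mathcal F\}\ \text{ has cost }\ (\mu/\varepsilon)^{e_n}. \tag{2}
$$

**Lemma 1.** *Let $\ell\asymp\varepsilon^\sigma$ with $\sigma\ge0$. A family on $[0,1]^n$ with $F\ge\varepsilon$, $|\nabla F|\lesssim F/\ell$ and $|\partial^\alpha F|\lesssim\ell^{-|\alpha|}$ for all $\alpha$ has cost $\ell^{-n}$.*

*Proof.* Fix $A\ge2$ and $\eta>0$, and cut the domain into cubes of side about $\ell\varepsilon^\eta$. On a cube containing $x_0$ we have $F=(1+o(1))F(x_0)$. A Taylor polynomial of large fixed degree is within $\varepsilon^A$ of $F$, so it obeys the same estimate. By equivalence of norms, its coefficients in the tensor Bernstein basis of the cube are $(1+o(1))F(x_0)>0$. Take these bases as generators. ∎

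**Lemma 2.** *We have $e_1=0$ and $e_{n+1}\le e_n+\frac12$.*

*Proof.* For $n=1$, use Taylor approximation on intervals of length about $\varepsilon^\eta$. It then suffices to treat polynomials $P$ of bounded degree with $\varepsilon/2\le P\lesssim1$ on $[0,1]$. Such a polynomial has no complex root within $c\varepsilon$ of $[0,1]$. It is therefore a product of affine factors positive on $[0,1]$ and factors $(z-t)^2+\sigma^2$, where $t\notin[0,1]$ or $\sigma\ge c\varepsilon$. The affine factors and those with $t\notin[0,1]$ have nonnegative Bernstein coefficients.

For $t\in[0,1]$ we fold, as in [11, 12]. Put $h_i=2^{-i}$, $z_0=z$ and $z_i=|z_{i-1}-h_i|\in[0,h_i]$, and define $t_i$ likewise. Then

$$
(z-t)^2=(z_J-t_J)^2+4\sum_{i=1}^J\big[(z_{i-1}-h_i)_+(h_i-t_{i-1})_++(h_i-z_{i-1})_+(t_{i-1}-h_i)_+\big].
$$

Choose $J=O(\log(1/\varepsilon))$ with $2h_J^2\le c^2\varepsilon^2$. All terms on the right of

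$$
(z_J-t_J)^2+\sigma^2=z_J^2+2t_J(h_J-z_J)+(t_J^2+\sigma^2-2h_Jt_J)
$$

are then nonnegative. So $O(J)$ generators represent every factor, and $J^{O(1)}$ products of them represent $P$.

For the second claim, cut the last coordinate into intervals $[w,w+h]$ with $h\asymp\varepsilon^{1/2+\eta}$. Expand $f$ in that coordinate to a large fixed degree $d$. The $i$th Bernstein coefficient is $f(\cdot,w+ih/d)+O(h^2)\ge-\varepsilon/2$. After adding $\varepsilon/2$, these coefficients form a nonnegative smooth family in $n$ variables. Each of the $1/h$ slabs therefore has cost $\varepsilon^{-e_n}$. ∎

To do better, we let many small regions share their generators. For $g=(y,a,z)$ and $g'=(y',a',z')$ in $\mathbb R^k\times\mathbb R^k\times\mathbb R$, put

$$
u(g,g')=z'-z-a\cdot(y'-y),\qquad d(g,g')=|y'-y|+|a'-a| .
$$

Thus $u$ is the height of $(y',z')$ above the hyperplane through $(y,z)$ with slope $a$. Let $\Gamma_\theta=\theta\mathbb Z^k\times\theta\mathbb Z^k\times\theta^2\mathbb Z$.

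**Lemma 3.** *For $k\ge1$ and $\eta>0$ there is $c>0$ with the following property. For fixed $R,\Lambda\ge1$ and small $\theta$, the points $g\in\Gamma_\theta$ with $|g|\le R$ can be colored with $O(\theta^{-k-\eta})$ colors so that distinct points of one color satisfy*

$$
|u(g,g')|\ge\max\{\Lambda\theta^2,\ c\,d(g,g')^2\}. \tag{3}
$$

*Proof.* We first build one large color class with integer coordinates. Choose a large integer $J$, then a large even integer $C$, and then a large integer $M$. For $0\le t<T$ and $0\le j<J$, take arbitrary digits $w_{t,j}\in(C\mathbb Z\cap[0,M))^k$. Put

$$
E(t,j)=t(J+2)+j(J+1),\qquad l_t=2t(J+2)+(J-1)(J+1),
$$

$$
y_t=\sum_jw_{t,j}M^{E(t,j)},\qquad a_t=\sum_jw_{t,J-1-j}M^{E(t,j)} .
$$

Let $S=M^{T(J+2)}$. Let $\zeta\in[0,S^2)$ be any integer whose base-$M$ digits vanish at all positions $l_t,l_t+1,l_t+2$. Let $Z$ consist of the triples

$$
y=\sum_ty_t,\qquad a=\sum_ta_t,\qquad z=\sum_{t>t'}a_t\cdot y_{t'}+\frac12\sum_ta_t\cdot y_t+\zeta . \tag{4}
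$$

They satisfy $|y|,|a|\lesssim S$ and $|z|\lesssim S^2$.

Compare two different choices, writing $\Delta$ for primed minus unprimed quantities. If only $\zeta$ differs, then $d=0$ and $|u|\ge1$. Otherwise let $t$ be the largest index with $\Delta w_t\ne0$, where $w_t=(w_{t,j})_j$. Let $\bar y,\bar a,\bar z$ be the sums (4) over indices below $t$, without $\zeta$. The indices above $t$ cancel in $u$, leaving

$$
u=\Big[\tfrac12\Delta(a_t\cdot y_t)-a_t\cdot\Delta y_t\Big]+\big[\Delta a_t\cdot\bar y'-\bar a\cdot\Delta y_t\big]+\big[\Delta\bar z-\bar a\cdot\Delta\bar y\big]+\Delta\zeta .
$$

A product of the terms in positions $(t-i,j)$ and $(t-i',j')$ carries the power $M^{l_t+o}$, where

$$
o=(Q-I)(J+1)-I,\qquad I=i+i',\qquad Q=j+j'-(J-1).
$$

If $Q>I$, then $I\le J-2$ and $o\ge3$, so the term vanishes modulo $M^{l_t+3}$. If $Q\le I$, then $o\le-I$. Divide the remaining terms by $M^{l_t}$. With constants depending only on $J$ and $k$, we obtain the following.

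- In the first bracket $I=0$. The terms with $Q=0$ sum to $\frac12|\Delta w_t|^2$, and those with $Q<0$ sum to $O(1)$.
- In the second bracket $I\ge1$, and the sum is $O(|\Delta w_t|\sum_{I\ge1}M^{1-I})=O(|\Delta w_t|)$.
- In the third bracket $I\ge2$, and the sum is $O(\sum_{I\ge2}IM^{2-I})=O(1)$.
- The term $\Delta\zeta$ contributes $O(1)$ modulo $M^3$.

Hence

$$
uM^{-l_t}\equiv\tfrac12|\Delta w_t|^2+O(|\Delta w_t|+1)\pmod{M^3}.
$$

Since $C\le|\Delta w_t|\le\sqrt{kJ}\,M$, the right side lies in $[1,M^3/2]$. Therefore $|u|\ge M^{l_t}$. Also $d\lesssim M^{t(J+2)}$, so $|u|\ge\max\{1,cd^2\}$ with $c$ independent of $T$. In particular all the triples are distinct, and for large $J$ and $M$,

$$
|Z|\ge(M/C)^{kJT}M^{(2J+1)T}\ge S^{k+2-\eta/2}.
$$

Fix an integer $L\ge\sqrt\Lambda$ and choose $T$ with $S\asymp1/\theta$. Dilate $Z$ by $(L\theta,L\theta,L^2\theta^2)$. This gives a bounded subset of $\Gamma_\theta$ satisfying (3). For $(y_0,a_0,z_0)\in\Gamma_\theta$, the map

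$$
(y,a,z)\mapsto(y+y_0,\ a+a_0,\ z+z_0+a_0\cdot y)
$$

preserves $\Gamma_\theta$, $u$ and $d$. Choose its parameter uniformly among the lattice points of a large fixed ball. The image of our set contains any given lattice point $g$ with $|g|\le R$ with probability $\gtrsim|Z|\theta^{2k+2}\gtrsim\theta^{k+\eta/2}$. By a union bound, $O(\theta^{-k-\eta/2}\log(1/\theta))$ images cover all these points. Color each point by the first image containing it. ∎

**Lemma 4.** *Let $2\le n\le5$ and $k=n-1$, and suppose that $e=e_n>k/4$. There is $e'<e$, depending only on $n$ and $e$, such that for every smooth family of functions $\gamma$ on $[-1,2]^k$, the functions $(z-\gamma(y))^2+\varepsilon$ on $[0,1]^n$ have cost $\varepsilon^{-e'}$.*

*Proof.* Fix $\eta>0$ with $k+\eta<4e$, and take $c$ from Lemma 3. Cut the $y$-cube into a bounded number of cubes and rescale $y$. We may then assume $|\nabla\gamma|\le1$ and $\|\nabla^2\gamma\|\le c_1$, for a small constant $c_1$ chosen below.

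Let $\theta=\varepsilon^\sigma$, where $0<\sigma<\min\{1/4,e/(3n)\}$. Put $U=z-\gamma(y)$ and $s=c_2\theta^2$, with another small constant $c_2$.

*Local pieces.* Fix an integer $m\ge1/\sigma$. Let $q(t)$ be $t^2-t^{2m}$ times a smooth cutoff with values in $[0,1]$, equal to $1$ for $|t|\le1/4$ and to $0$ for $|t|\ge1/2$. Let $\chi\ge0$ be smooth and supported in $(-1,1)^k$, with integer translates summing to $1$. For $Y\in\theta\mathbb Z^k\cap[-\theta,1+\theta]^k$, put

$$
\phi_Y=\chi\big((y-Y)/\theta\big)\,s^2q(U/s).
$$

These functions sum to $s^2q(U/s)$ on $[0,1]^n$. Let $g_Y\in\Gamma_\theta$ be a rounding of $(Y,\nabla\gamma(Y),\gamma(Y))$. For $g=(Y,a,h)$, define

$$
A_g(y,z)=(Y+\theta y,\ h+\theta a\cdot y+\theta^2z).
$$

By Taylor's formula, the functions $\theta^{-4}\phi_Y\circ A_{g_Y}$ form a nonnegative smooth family supported in $\Pi=[-1,1]^k\times[-2n,2n]$. Fix a smooth $\omega$ with values in $[0,1]$, equal to $1$ on $\Pi$ and supported in $2\Pi$. By (2), the functions

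$$
G_Y=(\phi_Y\circ A_{g_Y}+\varepsilon)\,\omega
$$

have cost $(\theta^4/\varepsilon)^e$.

*Sharing.* Color a bounded part of $\Gamma_\theta$ containing all the $g_Y$ by Lemma 3. Set

$$
\Psi=\sum_Y\ \sum_{g'\text{ of the color of }g_Y}G_Y\circ A_{g'}^{-1}.
$$

For each color and each generator $\psi$ of the functions $G_Y$, use the single generator $\sum_{g'}\psi\circ A_{g'}^{-1}$, summed over that color. Thus $\Psi$ has cost

$$
\theta^{-k-\eta}(\theta^4/\varepsilon)^e . \tag{5}
$$

Call the terms with $g'\ne g_Y$ *copies*, and let $G$ be their sum.

*Size of the copies.* Let $g'=(Y',a',h')\ne g_Y$ have the color of $g_Y$, and write $d=d(g_Y,g')$. At a point $x=(y,z)\in A_{g'}(2\Pi)$ with $y\in[-1,2]^k$, Taylor's formula gives

$$
U(x)=u(g_Y,g')+O(\theta d+\theta^2+c_1d^2),
$$

with a constant depending only on $k$. Take $c_1$ small and $\Lambda$ large in terms of $c$. Then (3) gives

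$$
|U(x)|\ge\max\{\theta^2,\ cd^2/2\}. \tag{6}
$$

The set $A_{g_{Y'}}(2\Pi)$ contains a zero of $U$. So (6) shows that the points $g_Y$ have distinct colors, and each $g'$ carries at most one copy.

If the support of that copy contains $x$, then (6) also gives $|a'-\nabla\gamma(y)|\lesssim|U(x)|^{1/2}$. Given $x$, there are $O(1)$ choices of $Y'$, then $O((|U|/\theta^2)^{k/2})$ choices of $a'$, and then $O(1)$ choices of $h'$. Since $k\le4$, only $O(U^2/\theta^4)$ copies meet $x$, with a constant independent of $c_2$.

Each copy is at most $2s^2$ and has derivatives $O(\theta^{4-2|\alpha|})$. For small $c_2$ we conclude that

$$
0\le G\le U^2/2,\qquad|\partial^\alpha G|\lesssim U^2\theta^{-2|\alpha|},\qquad G=0\ \text{ where }|U|<\theta^2 . \tag{7}
$$

*The remainder.* Let $W=\sum_Y\omega\circ A_{g_Y}^{-1}\le5^k$ and $C_1=5^k+1$. Consider

$$
F=U^2+C_1\varepsilon-\Psi=U^2-s^2q(U/s)-G+\varepsilon(C_1-W).
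$$

We have $F\ge\varepsilon$ and $|\partial^\alpha F|\lesssim\theta^{-2|\alpha|}$. Where $|U|\ge s/4$, (7) gives $F\gtrsim U^2$ and $|\nabla F|\lesssim U^2/\theta^2$. Elsewhere,

$$
F=s^2(U/s)^{2m}+\varepsilon(C_1-W).
$$

There the inequality $|t|^{2m-1}\le\varepsilon^{-1/(2m)}(t^{2m}+\varepsilon)$ gives $|\nabla F|\lesssim F/\theta^3$. By Lemma 1, $F$ has cost $\theta^{-3n}$.

Add (5) and replace $\varepsilon$ by $\varepsilon/C_1$. The lemma follows with $e'=\max\{e-\sigma(4e-k-\eta),\,3n\sigma\}$. ∎

We now pass from squares to arbitrary nonnegative functions, by induction on the order of vanishing.

**Proposition 5.** *For every $n\ge1$, $e_n\le\beta(n)$.*

*Proof.* By Lemma 2 it suffices to prove $e_n\le(n-1)/4$ for $2\le n\le5$. Use induction on $n$, and suppose that $e=e_n>(n-1)/4$. Then also $e>e_{n-1}$.

After substituting $\sin^2(\pi x_i/2)$ for $x_i$, we may assume that our families are smooth and nonnegative on $[-1,2]^n$. Say that such a family has *order $m$* if $\max_{|\alpha|\le m}|\partial^\alpha f(x)|$ is bounded away from zero, uniformly in $f$ and in $x\in[0,1]^n$.

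For orders $3,\dots,7$, and finally for all families, we find a cost exponent below $e$ that does not depend on the family. This contradicts the definition of $e_n$.

*Order 3.* There is $c_0>0$ such that $f(x_0)\le c_0$ implies $\partial_i^2f(x_0)\ge c_0$ for some $i$. Otherwise compactness gives a nonnegative limit function with a zero at which the Hessian has zero diagonal. Nonnegativity then forces all derivatives up to order 3 to vanish there, which is impossible.

Cut $[0,1]^n$ into cubes of a small constant side $r$. If $f\ge r^2$ on a cube, Lemma 1 gives cost $1$ there.

Otherwise $f(x_0)<r^2$ at some point of the cube, and nonnegativity gives $|\nabla f|\lesssim r$ on the tripled cube. For some coordinate $z$, we have $\partial_z^2f\ge c_0/2$ on a ball about $x_0$ whose radius is independent of $r$. Let $y$ denote the other coordinates. For small $r$, the equation $\partial_zf(y,\gamma(y))=0$ defines $\gamma$ over the tripled base of the cube, and

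$$
f(y,z)=f_0(y)+K(y,z)(z-\gamma(y))^2,\qquad f_0(y)=f(y,\gamma(y))\ge0,\quad K\ge c_0/4 .
$$

The functions $\gamma,f_0,K$ form smooth families. For a large constant $C$, write

$$
f+C\varepsilon=(f_0+\varepsilon)+K\big((z-\gamma)^2+\varepsilon\big)+\varepsilon(C-1-K).
$$

By Lemmas 1 and 4, the cost is $\varepsilon^{-e_{n-1}}+\varepsilon^{-e'}$. Both exponents are below $e$.

*From order $m-1$ to order $m$, for $4\le m\le7$.* Let $e'<e$ be an exponent for order $m-1$. Cut $[0,1]^n$ into cubes of side $\rho\asymp\varepsilon^\nu$, with $\nu>0$ small. Call a cube *flat* if it contains a point at which $|\partial^\alpha f|\le\rho^{m-|\alpha|}$ for all $|\alpha|<m$.

Cut each nonflat cube into cubes $x_0+r[0,1]^n$ with $r=\rho^{m+1}$. Put

$$
\mu=\max_{|\alpha|<m}r^{|\alpha|}|\partial^\alpha f(x_0)|,\qquad\text{so that}\quad r^{m-1}\rho^m\le\mu\lesssim1 .
$$

The function $f(x_0+r\,\cdot)/\mu$ is a polynomial of degree less than $m$ and norm comparable to $1$, plus a term that is $O(\rho)$ in every $C^j$ norm. These functions form a family of order $m-1$. All possible nonflat cubes therefore have total cost $\rho^{-n(m+1)}\varepsilon^{-e'}$.

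On flat cubes, the rescaled functions $\rho^{-m}f$ form a smooth family. In particular $f+\varepsilon\le C_2\rho^m$ there, with $C_2\ge1$. By (2), one flat cube has cost $(\rho^m/\varepsilon)^e$. We show that about $\rho^{1-n}$ sets of generators serve all possible flat cubes.

Fix $0<\eta<\nu$, and put $R=\lceil\varepsilon^{-\eta}\rceil$ and $\tau=2C_2R\rho^m$. Call a cube *low* if $\min f\le\tau$ on it, and *exceptional* if $\min f\le2\tau$ on it. Flat cubes are low. We claim that the number of exceptional cubes is at most

$$
N_0=O(\rho^{1-n}\varepsilon^{-n\eta}). \tag{8}
$$

To see this, group the cubes into boxes of side about $\varepsilon^\eta$. On each box, approximate $f$ within $\rho^m$ by a polynomial $P$ of bounded degree. An exceptional cube either lies in $\{f\le4\tau\}$ or meets $\{P=3\tau\}$ with $P$ nonconstant.

For the first case we use the sublevel estimate [24]: if $|\varphi^{(j)}|\ge c$ on an interval, then $|\{|\varphi|\le\tau\}|=O((\tau/c)^{1/j})$. On balls of fixed radius, some directional derivative of $f$ of order at most $m$ is bounded away from zero. Hence $|\{f\le4\tau\}|\lesssim\tau^{1/m}\lesssim R\rho$.

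For the second case we use Wongkew's theorem [25]: within a fixed cube, the $\rho$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume $O(\rho)$. So each box contributes $O(\rho^{1-n})$ cubes. This proves (8).

Rounding piecewise Taylor polynomials shows that the family has a $\rho^m$-net in the uniform norm with $\exp(O(\varepsilon^{-\eta/2}))$ members. Take $R$ independent uniformly random colorings of the cubes, each with $2N_0$ colors. Fix a net member and a cube. The probability that in every coloring this cube shares its color with another exceptional cube is at most $2^{-R}$. Low cubes of $f$ are exceptional for a nearest net member. By a union bound, we can therefore fix the colorings so that, for every $f$, each flat cube is the only low cube of its color in some coloring.

For each flat cube $Q$, choose such a coloring and place a translate of $(f+\varepsilon)|_Q$ on every cube of that color. As in Lemma 4, the sum of all these functions has cost $N_0R(\rho^m/\varepsilon)^e$. Subtract the sum from $f+\varepsilon$.

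- On a flat cube the difference is zero.
- On any other low cube it is $f+\varepsilon$, which was treated above.
- A cube that is not low receives at most $R$ translates. There the difference is at least $R\rho^m$ and has derivatives $O(R)$. After division by $R$, Lemma 1 gives total cost $\rho^{-n(m+1)}$ for these cubes.

Since $\eta$ is arbitrary, the total cost is

$$
\rho^{\,me-(n-1)}\varepsilon^{-e}+\rho^{-n(m+1)}\varepsilon^{-e'} .
$$

We have $me>n-1$. Both exponents are thus below $e$ when $\nu$ is small in terms of $n$ and $e-e'$.

*Arbitrary families.* Define flat cubes with $m=8$. Nonflat cubes reduce to order 7 as above. Give every possible flat cube its own generators. The total cost is

$$
\rho^{\,8e-n}\varepsilon^{-e}+\rho^{-9n}\varepsilon^{-e'} .
$$

Since $8e>2n-2\ge n$, a small $\nu$ gives the required contradiction. ∎

**Theorem 1.** *Let the $n$-dimensional polytope $D$ be a union of $T$ simplices of dimension $n$. For $\eta>0$ and $0<\varepsilon\le1/2$, the class $\mathcal H(D,\kappa)$ has an $\varepsilon$-relaxation with at most*

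$$
C(n,\eta)\,T\,(\log2\kappa)^n\,\varepsilon^{-\beta(n)-\eta}
$$

*variables and inequalities. Its constraints do not depend on $p$, $\delta_j$, $t_j$ or $s_j$.*

*Proof.* We may assume that $\varepsilon$ is small. Put $\varepsilon_1=\varepsilon/4$. On a simplex with vertices $v_0,\dots,v_n$, use the parametrization

$$
x(\xi)=\frac{\sum_i\exp(\xi_i)v_i}{\sum_i\exp(\xi_i)},\qquad\xi_0=0 .
$$

A ratio $t/s$ becomes $\sum_i\pi_it(v_i)/s(v_i)$, where the probability vector $\pi$ is proportional to $(\exp(\xi_i)s(v_i))_i$. We have $\partial_l\pi_i=\pi_i(\mathbf 1_{i=l}-\pi_l)$. So every derivative of $H(x(\xi))$ is bounded in terms of $n$ and its order alone.

Adding $\tau$ to all barycentric coordinates of a point and renormalizing changes $H$ by at most $2(n+1)\kappa\tau$. Take $\tau=\varepsilon_1/(2(n+1)\kappa)$. The new point has $|\xi_i|\lesssim\log(\kappa/\varepsilon)$. Cut this range into unit cubes. We obtain $O(T\log^n(\kappa/\varepsilon))$ *charts* $\varphi_c:[0,1]^n\to D$. For each $x\in D$ there is a pair $(c,\xi)$, independent of $H$, with

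$$
|H(x)-H(\varphi_c(\xi))|\le\varepsilon_1 . \tag{9}
$$

Apply Proposition 5 to the family of all nonnegative functions obeying the derivative bounds found for $H\circ\varphi_c-v^*$. We obtain generators $\psi_1,\dots,\psi_N$ with $N\lesssim\varepsilon^{-\beta(n)-\eta/2}$. Taking $A$ large, we ensure that each function $H\circ\varphi_c-v^*+\varepsilon_1$ is within $\varepsilon_1/(2N+1)$ of a nonnegative combination of them.

Fix a basis of their span $V$. Choose points $\xi^1,\dots,\xi^{\dim V}$ at which the absolute determinant of the basis values is at least half its supremum. By Cramer's rule, for each $\xi$ there are numbers $\lambda_j(\xi)\in[-2,2]$ with

$$
\psi(\xi)=\sum_j\lambda_j(\xi)\psi(\xi^j)\qquad(\psi\in V).
$$

They sum to $1$, because $1\in V$. The relaxation is

$$
(\mathrm{LRP}):\quad
\begin{cases}
\min & H^L(\lambda)=\sum_{c,j}\lambda_{cj}H(\varphi_c(\xi^j))-2\varepsilon_1\\
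\text{s.t.} & \sum_j\lambda_{cj}\psi_i(\xi^j)\ge0\quad\text{for all }c,i,\\
& |\lambda_{cj}|\le2\sum_l\lambda_{cl}\quad\text{for all }c,j,\\
& \sum_{c,j}\lambda_{cj}=1 .
\end{cases}
$$

Every feasible $\lambda$ has $\sum|\lambda_{cj}|\le2N$. Substituting the approximations of $H\circ\varphi_c-v^*+\varepsilon_1$ gives $H^L(\lambda)\ge v^*-4\varepsilon_1$.

For $x\in D$, take $(c,\xi)$ from (9). Let $\lambda(x)$ have entries $\lambda_j(\xi)$ in chart $c$ and zeros elsewhere. This point is feasible, and $\sum_j\lambda_j(\xi)H(\varphi_c(\xi^j))$ is within $\varepsilon_1$ of $H(\varphi_c(\xi))$. Together with (9), this proves (1). There are $O(N)$ variables and inequalities per chart. ∎

## 3. Algorithm and Its Convergence

The program (LRP) determines $v^*$ within $\varepsilon$ without branching. Bisection is needed only to recover a point.

Use the charts from Theorem 1. Choose $K=O(\log(1/\varepsilon))$ so that every $H\circ\varphi_c$ varies by at most $\varepsilon/4$ on a box obtained by $K$ longest-edge bisections. Put $\varepsilon'=\varepsilon/(4K+4)$.

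Restricting a function to a box $X\subseteq[0,1]^n$ and rescaling $X$ to the unit cube does not increase its derivatives. So the one-chart version of (LRP) with tolerance $\varepsilon'$ applies to every box, with the same constraints. Its value $LB(X)$ satisfies

$$
\min_XH\circ\varphi_c-\varepsilon'\le LB(X)\le\min_XH\circ\varphi_c . \tag{10}
$$

*Step 1.* Compute $LB([0,1]^n)$ in every chart. Keep a chart $c$ with the least value, and set $X=[0,1]^n$.

*Step 2.* Bisect a longest edge of $X$ and compute $LB$ for both halves.

*Step 3.* Replace $X$ by a half with the smaller value, and discard the other half.

*Step 4.* If fewer than $K$ bisections have been made, return to Step 2. Otherwise output the image under $\varphi_c$ of the center of $X$.

**Theorem 2.** *Under the assumptions of Theorem 1, for every $H\in\mathcal H(D,\kappa)$ the algorithm stops after $O(\log(1/\varepsilon))$ bisections with a point $x\in D$ satisfying $H(x)\le v^*+\varepsilon$. The total size of the linear programs solved is $O(T(\log2\kappa)^n\varepsilon^{-\beta(n)-\eta})$. The constants depend only on $n$ and $\eta$.*

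*Proof.* By (9), some chart has minimum at most $v^*+\varepsilon/4$. By (10), each of the $K+1$ selections raises the minimum over the retained region by at most $\varepsilon'$. Passing to the center costs at most $\varepsilon/4$.

We solve one program per chart and $2K$ more, each of size $O((\varepsilon')^{-\beta(n)-\eta/2})$. The powers of $\log(1/\varepsilon)$ are absorbed by $\varepsilon^{-\eta/2}$. ∎

## 4. Worst-Case Examples

We now show that $\beta(n)$ cannot be lowered. Let $k=n-1\ge1$. For a bounded measurable $\psi\ge0$ with compact support in $\mathbb R^k\times\mathbb R$, put

$$
\mathcal R\psi(a,t)=\iint\psi(y,z)\operatorname{sech}(z-a\cdot y-t)\,dy\,dz .
$$

Given $h\ge1$, write $F^-(a,t)=F(a,t-h)$.

**Lemma 6.** *For $\eta>0$ there is $K=K(k,\eta)$ with the following property. If $h,S\ge1$ and $\psi$ vanishes unless $y\in[0,S]^k$, then $F=\mathcal R\psi$ satisfies*

$$
\int_{[0,1]^k\times\mathbb R}F^2\,\mathbf 1[F>KF^-]\le C(k,\eta,h)\,S^\eta\|\psi\|_2^2 .
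$$

*Proof.* Let $\mathcal A(S,K)$ be the best factor in front of $\|\psi\|_2^2$. It is unchanged when the $y$-cube is translated, and $\mathcal A(1,1)\lesssim1$ by Young's inequality. Put $K_1=16\exp(4k+2)$. We prove that, for integers $S\ge1$, $L\ge2$ and any $K\ge1$,

$$
\mathcal A(LS,K_1K)\lesssim(\log L)\,\mathcal A(S,K)+L^{C_k}, \tag{11}
$$

where $C_k$ depends only on $k$. Iterating $J$ times with $L\asymp S^{1/J}$, for a large fixed $J$, gives the lemma with $K=K_1^J$.

*Localization.* Split $\psi=\sum_q\psi_q$ according to the cubes $y\in S(q+[0,1]^k)$, where $q\in\{0,\dots,L-1\}^k$. Put $F_q=\mathcal R\psi_q$. Tile the parameter space by boxes $B$ of the form

$$
a=a_0+\alpha/S,\qquad\alpha\in[0,1]^k,\qquad t\in[t_0,t_0+L].
$$

We use the coordinates $(\alpha,t)$ and the measure $d\alpha\,dt=S^kda\,dt$. Let $B^*$ be $B$ with its $t$-range enlarged to $|t-t_0|\le(k+h+2)L$. These boxes have bounded overlap. Since $\log\operatorname{sech}$ is 1-Lipschitz, so is $\log F_q(0,\cdot)$ for nonzero $F_q$, and

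$$
|\log F_q(\alpha,t)-\log F_q(0,t+\alpha\cdot q)|\le k . \tag{12}
$$

The Fourier transform of $\mathcal R\psi$ in $t$ is $\widehat{\operatorname{sech}}(\omega)\widehat\psi(-\omega a,\omega)$. Plancherel's theorem and the substitution $\xi=-\omega a$ give $\|\partial_t^{k+1}\mathcal R\psi\|_{L^2(da\,dt)}\lesssim\|\psi\|_2$. Moreover, $\partial_{a_i}\mathcal R\psi=\partial_t\mathcal R(y_i\psi)$, so all derivatives of order $k+1$ are controlled.

By the Sobolev and Poincaré inequalities, on each $B^*$ there are polynomials $P_q$ of degree at most $k$ and a number $E=E(B)$ such that

$$
|F_q-P_q|\le E\ \text{ on }B^*,\qquad\sum_BE(B)^2\lesssim L^{O_k(1)}S^k\|\psi\|_2^2 .
$$

Put $Z=B\cap\{F>K_1KF^-\}$. To obtain (11), it suffices to prove

$$
\int_ZF^2\lesssim\log L\sum_q\int_{B^*}F_q^2\,\mathbf 1[F_q>KF_q^-]+L^{O_k(1)}E^2 . \tag{13}
$$

*Slabs.* Let $\Lambda$ be a large constant depending on $k$. Call $q$ *active* at a point of $B$ if $F_q>\frac12K_1KF_q^-$ and $F_q>\Lambda E$ there. At a point of $Z$ with $F\ge4\Lambda L^kE$, the active indices contribute at least $F/4$.

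Suppose $q$ is active at $(\alpha,t)$, and put $t'=t+\alpha\cdot q$. By (12),

$$
P_q(0,t')>3|P_q(0,t'-h)| .
$$

Hence some complex root $\zeta$ of $P_q(0,\cdot)$ satisfies $|t'-\zeta|>3^{1/k}|t'-h-\zeta|$, which forces $|t'-\zeta|=O(h)$. The points where $q$ is active are therefore covered by $O(1)$ slabs

$$
\Sigma=\{(\alpha,t):\alpha\in[0,1]^k,\ j\le t+\alpha\cdot q<j+1\},\qquad j\in\mathbb Z .
$$

Keep only slabs that contain such a point. Each has measure $1$ and lies in $B^*$. By (12), $F_q\asymp v_\Sigma:=\sup_\Sigma F_q$ and $F_q>KF_q^-$ throughout $\Sigma$. So $V^2:=\sum_\Sigma v_\Sigma^2$ is at most a constant times the sum over $q$ in (13).

*Level sets.* For $v>0$ with $v\ge4\Lambda L^kE$, put $Z_v=Z\cap\{v\le F<2v\}$. We claim that

$$
v^2|Z_v|\lesssim V^2 . \tag{14}
$$

Assume $|Z_v|>0$, and let $\mu$ be the uniform probability measure on $Z_v$. Take an Auerbach basis of the polynomials of degree at most $k$ in $L^1(\mu)$. Apply Markov's inequality to the sum of the absolute values of its members. We obtain a constant $C_0=C_0(k)$ and a set $Z'\subseteq Z_v$ with $\mu(Z')\ge1/2$, on which $|P|\le C_0\int|P|\,d\mu$ for all these polynomials.

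Put $m_q=\int F_q\,d\mu$, so that $\sum m_q\le2v$. On $Z'$ we have $F_q\le C_0m_q+(C_0+1)E$. For $\Lambda\ge2C_0+2$, it follows that $F_q\le2C_0m_q$ wherever $q$ is active on $Z'$.

Call a slab *heavy* if $\mu(\Sigma)\ge\tau$. Integrating the active terms over $Z'$ gives

$$
v/8\le\sum_{\Sigma\text{ heavy}}v_\Sigma+O(\tau v).
$$

Fix a small constant $\tau$. Then $v^2\lesssim MV^2$, where $M$ is the number of heavy slabs. It remains to show that $|Z_v|\lesssim1/M$.

Draw $k+2$ heavy slabs independently and uniformly. By Jensen's inequality, their intersection has expected $\mu$-measure at least $\tau^{k+2}$. Consider their normals $(q,1)$ together with the first $k$ coordinate vectors. Let $\Delta\ge1$ be the largest absolute determinant of $k+1$ of these vectors. The intersection has Lebesgue measure at most $1/\Delta$.

At least one drawn normal is not among the maximizing vectors. By Cramer's rule it is a combination of them with coefficients in $[-1,1]$, and there are at most $3^{k+1}\Delta$ such integer points. Each normal belongs to $O(1)$ slabs. Conditioning on the other draws and summing over the possible index choices gives $\Pr(\Delta\le cM)=O(c)$. Thus

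$$
\tau^{k+2}\le O(c)+\frac1{cM|Z_v|}.
$$

A small constant $c$ proves (14).

Finally, a nonempty $Z_v$ has $v\lesssim L^{k/2}V$. The points with $F\le V/L$ contribute $O(V^2)$ to (13), and those with $F<4\Lambda L^kE$ contribute $L^{O_k(1)}E^2$. Only $O(\log L)$ dyadic levels remain, so (14) gives (13). ∎

**Theorem 3.** *For $n\ge2$ and $\eta>0$, there are a cube $D\subset\mathbb R^n$ and finitely many affine functions $s_j$, with $\frac12\le s_j\le1$ on $D$, for which the following holds. For all small $\varepsilon$, every $\varepsilon$-relaxation of*

$$
\Big\{\sum_j\delta_j/s_j:\ \sum_j|\delta_j|\le\tfrac12\Big\}\subset\mathcal H(D,2)
$$

*has size at least $\varepsilon^{-\beta(n)+\eta}$.*

*Proof.* Fix a large even $d$ and a small $\eta'>0$. Let $c_j$ run over the nonnegative integer vectors with coordinate sum at most $d$, and put $s_j=1-c_j\cdot x$. The coefficient of $x^\alpha$ in $1/s_j$ is $(|\alpha|!/\alpha!)c_j^\alpha$. The points $c_j$ are unisolvent for polynomials of degree at most $d$. So every such polynomial is the Taylor polynomial at $0$ of a combination of the $1/s_j$.

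Write $x=(y,z)$ and $U=z-a\cdot y-t$, with $(a,t)\in[0,1]^{k+1}$. Take the combination $H$ whose Taylor polynomial is $U^2+|x|^d$. Its coefficients are uniformly bounded, so a fixed positive multiple of $H$ lies in the class. On a small fixed cube $D=[0,r]^n$ we have $\frac12\le s_j\le1$ and

$$
U^2\le H\le U^2+2|x|^d .
$$

Consider an $\varepsilon$-relaxation of size $N$. For each of these scaled objectives, $H^L+2\varepsilon$ is nonnegative on $\mathcal P$. By Farkas's lemma it is a nonnegative combination of $1$ and the $N$ slack functions. Evaluate this identity at $\lambda(x)$, restrict to $[0,\varepsilon^{1/d}]^n$, and dilate by $\varepsilon^{-1/2}$. With $S=\varepsilon^{1/d-1/2}/(k+3)$, we obtain

$$
U^2+1\asymp\sum_{i=0}^Nw_i(a,t)\psi_i(x),\qquad w_i,\psi_i\ge0, \tag{15}
$$

for $x\in[0,S]^k\times[0,(k+3)S]$ and $(a,t)\in[0,1]^k\times[S,2S]$.

We may make each $\psi_i$ constant on unit cells, since $U^2+1$ varies by a bounded factor on a cell. Normalize $\max\psi_i=1$, so that $w_i\lesssim S^2$. We may assume $N\le S^k$. Discard values of $\psi_i$ below $S^{-k-3}$ and split the rest into dyadic level sets. Then (15) holds with $N'\lesssim(N+1)\log S$ indicator functions $\mathbf 1_{B_i}$.

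Put $F_i=\mathcal R\mathbf 1_{B_i}$, and take $K=K(k,\eta')$ from Lemma 6. For $S\ge2h$, (15) gives

$$
\sum_iw_iF_i(a,t+h)\gtrsim h^2S^k,\qquad\sum_iw_iF_i(a,t)\lesssim S^k,
$$

with constants independent of $h$. Fix $h$ so large that the first sum exceeds $K$ times the second by $2S^k$.

If $w_i>S^{\eta'}$, then $|U|\gtrsim S^{\eta'/2}$ on $B_i$. By (15) and the decay of $\operatorname{sech}$, these indices contribute $o(S^k)$ to the first sum. Hence

$$
S^k\le\sum_{w_i\le S^{\eta'}}w_iG_i,\qquad G_i=F_i(a,t+h)\,\mathbf 1[F_i(a,t+h)>KF_i(a,t)] .
$$

We have $|B_i|\lesssim S^{k+1}$, and integrating (15) gives $\sum w_i|B_i|\lesssim S^{k+3}$. By the Cauchy–Schwarz inequality,

$$
S^{2k}\lesssim S^{2\eta'}\min\{S^{k+3},N'S^{k+1}\}\sum_iG_i^2/|B_i| .
$$

Integrate over $(a,t)$ and apply Lemma 6 to obtain

$$
S^{2k+1}\lesssim S^{3\eta'}N'\min\{S^{k+3},N'S^{k+1}\}.
$$

Therefore $N'\gtrsim S^{\max\{k-2,\,k/2\}-3\eta'}=S^{2\beta(n)-3\eta'}$. Taking $d$ large and $\eta'$ small completes the proof. ∎

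## 5. Some Extensions

Jiao and Chen also consider constraints that are themselves sums of ratios. When the denominators do not vanish on the underlying polytope, the feasible set is compact and semialgebraic. The next result covers this case.

**Theorem 4.** *Let $D$ be a fixed compact semialgebraic set of dimension $r\ge1$. Let $\mathcal H$ be a family of $C^\infty$ functions whose derivatives of each order, including order zero, are uniformly bounded on a fixed neighborhood of $D$. For every $\eta>0$, $\mathcal H$ has $\varepsilon$-relaxations of size $O(\varepsilon^{-\beta(r)-\eta})$. Moreover, $\operatorname{conv}D$ is within Hausdorff distance $\varepsilon$ of a linear image of a polytope with $O(\varepsilon^{-\beta(r)-\eta})$ facets. The constants depend on $D$, $\eta$ and the derivative bounds.*

*Proof.* By the uniformization theorem [26, Theorem 0.1], a closed subanalytic set is the image of a real analytic manifold of the same dimension under a proper analytic map. Here that manifold is compact. So finitely many smooth maps $\varphi_c:[0,1]^r\to D$ cover $D$. The functions $H\circ\varphi_c-\min_DH$ form a nonnegative smooth family, and the construction of (LRP) applies unchanged.

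For the last claim, take $\mathcal H$ to be the linear functions of norm one, and map $\lambda$ to $\sum_{c,j}\lambda_{cj}\varphi_c(\xi^j)$. By (1), the support functions of the image and of $\operatorname{conv}D$ differ by at most $\varepsilon$ on the unit sphere. ∎

## 6. Concluding Remarks

In fixed dimension $n$, and with denominators of bounded relative range, the optimal size exponent for linear relaxations of (SLRC) in the sense of (1) is $\max\{(n-1)/4,(n-3)/2\}$. The upper bound is independent of the number of ratios and needs no assumption on the minimizers.

The constants are large, and we have not bounded the time needed to construct the constraints. For fixed $n$, real algebraic methods [27] already solve (SLRC) in time polynomial in the input length and $\log(1/\varepsilon)$, but they do not produce linear relaxations. It remains open whether the factor $\varepsilon^{-\eta}$ can be replaced by a power of $\log(1/\varepsilon)$, and whether the construction can be made practical.
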